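# THE ARITHMETIC OF DEEP, LOW-LYING SPURIOUS ENTROPY MINIMA IN SOURCE SEPARATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper classifies the spurious minima of the output entropy that are deep and yet close in value to the global minimum. The number $K$ of sources is fixed, and their densities are arbitrary, with finite variance and entropy. We consider sequences of problems in which the range of the contrast tends to infinity, while some direction that mixes all the sources in the limit stays at a bounded level. It is shown that, along a subsequence and after rescaling the coordinates, the points of bounded level accumulate exactly at the directions defined over one real number field. Each such direction is a limit of deep local minima. Its level is, up to a bounded error, a fixed integer $\rho$ times its arithmetic height, and the number of such directions below level $T$ is of order $e^{KT/\rho}$. For identically distributed sources, $\rho$ times the height is a lower bound with no error term, and it is attained for every real number field and every $\rho$.

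## 1. INTRODUCTION

In blind source separation under the whitening constraint, the output entropy reaches its global minimum at the source of lowest entropy [4]. A descent algorithm, however, may stop at a local minimum that is still a mixture. Pham, Vrins and Verleysen [1, 2, 3] proved that such spurious minima exist. They considered sources $U+\sigma N$, with $U$ a fixed discrete variable and $N$ standard normal. As $\sigma\to0$, minima appear at directions where modes of the mixture coincide. This is a sufficient condition for a special class of densities. It leaves open where the spurious minima of a general source lie, how low they are, and how many there are.

The most harmful minima are deep, so that they are hard to leave, and low, so that their value resembles that of a true solution. We answer the three questions for these minima, in the limit of large depth, with no assumption on the shape of the densities.

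We use the noise-free square model, in which one observes $\mathbf{AS}$ with $\mathbf A$ invertible and $\mathbf S=[S_1\ \cdots\ S_K]^{\mathrm T}$, $K\ge2$. Throughout, the sources are independent and have densities with finite variance and finite entropy. We write $H$ for differential entropy, $h$ for discrete entropy and $I$ for mutual information. When the sources are scaled to a common variance, the deflation approach minimizes $H(\mathbf w^{\mathrm T}\mathbf S)$ over unit vectors $\mathbf w$. The *level* of $\mathbf w$ is

$$\Delta(\mathbf w)=H(\mathbf w^{\mathrm T}\mathbf S)-\min_iH(S_i).$$

A vector is *mixing* if it has at least two nonzero entries. The level is nonnegative by the entropy power inequality [15]: for independent real (or complex) variables $Y_i$ and real (or complex) $t_i$ with $\sum|t_i|^2=1$,

$$H\Big(\sum t_iY_i\Big)\ge\sum|t_i|^2H(Y_i).\tag{1}$$

Outside source separation, the closest results concern discrete objects and fixed weights. Tao [5] proved that $h(U+U')\ge h(U)+\frac12\log2-o(1)$ for independent copies of a real discrete variable of large entropy; see [6] for recent sharp bounds of this type. For finite sets, Konyagin and Łaba [7] showed that $|A+\lambda A|/|A|\to\infty$ if $\lambda$ is transcendental. After work of Bukh [8] and of Krachun and Petrov [9], Conlon and Lim [10] found the sharp constant for algebraic weights, an $\ell^1$ version of the height used below. In our problem no discrete structure is given, the weights move with the source, and the whole landscape is to be bounded from both sides. The field and the integer $\rho$ have to be extracted from the density.

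The proofs borrow several tools: the sumset calculus for entropy [5, 12], the passage from variables to sets of Green, Manners and Tao [11], and Freiman's theorem with the usual rank reduction [13]. Our models are the cut-and-project sets of Meyer [14], who showed that a dilation preserving such a discrete set is algebraic.

Section 2 states the results. Section 3 attaches a lattice to a source, and Section 4 shows that a number field acts on it. Section 5 bounds the entropy from above and below, and Section 6 concludes the proofs.

## 2. THE LIMIT LANDSCAPE

Consider a sequence of source vectors, with $K$ fixed and level functions $\Delta_n$. Wells may become very narrow, so the appropriate limit is the $\Gamma$-limit. Along a subsequence there is always a function $L$ from the sphere to $[0,\infty]$ with the following two properties [16, Ch. 8]:

- $\liminf\Delta_n(\mathbf w_n)\ge L(\mathbf w)$ whenever $\mathbf w_n\to\mathbf w$;
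- for each $\mathbf w$, some sequence $\mathbf w_n\to\mathbf w$ has $\Delta_n(\mathbf w_n)\to L(\mathbf w)$.

Further subsequences have the same $L$.

We call $\mathbf w$ a *deep well* if two conditions hold. First, $\Delta_n$ has local minima $\mathbf w_n\to\mathbf w$ with $\Delta_n(\mathbf w_n)\to L(\mathbf w)<\infty$. Second, for arbitrarily small $\epsilon>0$, the minimum of $\Delta_n$ over $\|\mathbf w'-\mathbf w\|=\epsilon$ tends to infinity. The existence of a mixing deep well implies our two hypotheses:

**(H1)** $\sup_{\mathbf w}\Delta_n(\mathbf w)\to\infty$.

**(H2)** $\Delta_n(\mathbf u_n)$ is bounded for some unit vectors $\mathbf u_n$ converging to a mixing vector $\mathbf u$.

A *real number field* is a subfield $F\subset\mathbb R$ of finite degree $d$ over $\mathbb Q$. Let $\mathcal O$ be its ring of integers and $\mathcal N$ the ideal norm. A nonzero vector $\mathbf w$ is *$F$-rational* if it is proportional to some $\alpha\in F^K$. Its *height* is then

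$$\mathrm{ht}_F(\mathbf w)=\sum_{\iota}\log\|\iota\alpha\|-\log\mathcal N(\alpha_1\mathcal O+\cdots+\alpha_K\mathcal O),\tag{2}$$

where $\iota$ runs over the $d$ embeddings $F\to\mathbb C$ and the norm is Euclidean. This does not depend on the choice of $\alpha$, and it is multiplied by $[F':F]$ when $F$ is replaced by a larger field $F'$ [17]. For $F=\mathbb Q$ it is the logarithm of the length of the shortest nonzero integer vector in the direction $\mathbf w$. By Schanuel's theorem [18], the number of $F$-rational directions of height at most $T$ is $e^{KT+O(1)}$ as $T\to\infty$.

**Theorem 1** *Assume (H1) and (H2), with no entry of $\mathbf u$ equal to zero (this is automatic if $K=2$). Write $\mathbf w/\mathbf u$ for the entrywise quotient. Along a subsequence, there are a real number field $F$, an integer $\rho\ge1$ and a constant $C$ such that:*

*(i) $L(\mathbf w)<\infty$ if and only if $\mathbf w/\mathbf u$ is $F$-rational, and every such $\mathbf w$ is a deep well;*

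*(ii) $|L(\mathbf w)-\rho\,\mathrm{ht}_F(\mathbf w/\mathbf u)|\le C$ for all these $\mathbf w$;*

*(iii) the number of $\mathbf w$ with $L(\mathbf w)\le T$ is $e^{KT/\rho+O(1)}$ as $T\to\infty$.*

Thus one deep well mixing all the sources forces a dense set of them, and the growth exponent of their number can only be $K, K/2, K/3,\ldots$ For sources with a common distribution the result is sharper.

**Theorem 2** *Assume that for each $n$ the sources are identically distributed, and that (H1) and (H2) hold, with any mixing $\mathbf u$. Then the conclusions of Theorem 1 hold with $\mathbf w$ in place of $\mathbf w/\mathbf u$. Along the same subsequence, every $F$-rational unit vector satisfies*

$$\rho\,\mathrm{ht}_F(\mathbf w)\le L(\mathbf w)\le\limsup_n\Delta_n(\mathbf w)\le\rho\,\mathrm{ht}_F(\mathbf w)+C.\tag{3}$$

*Conversely, for every real number field $F$ and integer $\rho\ge1$, there is such a sequence, made of finite normal mixtures, for which $L=\rho\,\mathrm{ht}_F$ at the $F$-rational directions and $L=\infty$ elsewhere.*

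Suppose $\alpha$ has $s$ nonzero entries. The ideal norm in (2) is at most $\prod_\iota|\iota\alpha_i|$ for each of them, so the arithmetic-geometric mean inequality gives

$$\mathrm{ht}_F(\alpha)\ge\tfrac d2\log s.\tag{4}$$

Hence a deep well mixing $s$ identically distributed sources has level at least $\frac12\log s$, and this is best possible.

If the ratios of the entries of $\mathbf w$ are algebraic, let $\mathrm{ht}(\mathbf w)$ be its height over the field they generate; otherwise let $\mathrm{ht}(\mathbf w)=\infty$. By (4), a bound on $\mathrm{ht}$ bounds the degree. Northcott's theorem [17] then shows that only finitely many directions have $\mathrm{ht}\le T$. The next statement involves no sequences.

**Corollary 1** *For every $K$, $T$ and $\epsilon>0$ there is $D$ with the following property. If $K$ identically distributed sources satisfy $\sup\Delta\ge D$, then every $\mathbf w$ with $\Delta(\mathbf w)\le T$ is within distance $\epsilon$ of a unit vector $\mathbf w'$ with $\mathrm{ht}(\mathbf w')\le\Delta(\mathbf w)+\epsilon$.*

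For instance, let $K=2$ and $\mathbf w=[\cos\theta\ \ \sin\theta]^{\mathrm T}$. If $\tan\theta$ has primitive minimal polynomial $a_0\prod_j(t-\lambda_j)$ in $\mathbb Z[t]$, then

$$\mathrm{ht}(\mathbf w)=\tfrac12\log\Big(a_0^2\prod_j(1+|\lambda_j|^2)\Big).$$

Below $\frac12\log8$ the degree is at most 2, by (4), and the complete list of mixing directions is the following.

| $\tan\theta$ | lowest possible level of a deep well |
|---|---|
| $\pm1$ | $\frac12\log2$ |
| $\pm2,\ \pm\frac12$ | $\frac12\log5$ |
| $(\pm1\pm\sqrt5)/2$ | $\frac12\log5$ |

The first line contains the two minima found in [1]. Since $\mathbb Q\subset F$, they are deep wells in every landscape covered by Theorem 2.

The restriction to minima that are both deep and low is essential. If $U$ is uniform on $\{0,1,\lambda\}$, the results of [1, 3] give a spurious minimum near the arbitrary slope $\lambda$ for small $\sigma$, but its depth is bounded. Summing many generically scaled copies of $U$ makes it deep, but raises its level in proportion.

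## 3. THE LATTICE MODEL OF A SOURCE

For independent $X$ and $Y$ of finite variance, with $H(X)$ finite, put

$$\delta(X,Y)=H(X+Y)-H(X)=I(Y;X+Y).$$

Independent copies are always understood, so that $\delta(X,X)$ makes sense. We have $\delta(aX,aY)=\delta(X,Y)$ for $a\ne0$. Adding an independent term never lowers entropy, and $\delta(X+Z,Y)\le\delta(X,Y)$ by data processing. It follows that

$$\delta(X,Z)\le\delta(X,Y+Z)\le\delta(X,Y)+\min\{\delta(X,Z),\delta(Y,Z)\}.\tag{5}$$

Adding the terms $w_iX_i$ to $\sum w_iY_i$ one at a time gives, for every $\mathbf w\neq0$,

$$H\Big(\sum w_iX_i\Big)\le H\Big(\sum w_iY_i\Big)+\sum\delta(Y_i,X_i).\tag{6}$$

Conditioning on a discrete variable raises mutual information by at most its entropy. Hence, for any event $\mathcal E$,

$$I(Y;Z)\ge\Pr(\mathcal E)\,I(Y;Z\mid\mathcal E)-h(1_{\mathcal E}).\tag{7}$$

In Sections 3 to 5 we work under the hypotheses of Theorem 2. The sources are copies $X_1,\ldots,X_K$ of a variable $X$, and $V=e^{H(X)}$. The index $n$ is suppressed, "bounded" and $O(\cdot)$ refer to $n$, and assertions are meant for all large $n$. By (H2), $\delta(X,aX)$ and $\delta(aX,X)$ are bounded for a ratio $a$ of two entries of $\mathbf u_n$. Thus $\delta(X,X)=O(1)$ by (5).

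Write $|A|$ for Lebesgue measure. A sequence of compact sets $A\subset\mathbb R$ is *absorbed* if $\delta(X,Y)$ is bounded uniformly over all $Y$ with values in $A$. Parts (b) and (c) below adapt an argument of [11] to densities.

**Lemma 1** *(a) $\Pr(X\in A)\log(V/|A|)\le\delta(X,X)+\log2$ whenever $0<|A|<\infty$.*

*(b) For each $\eta>0$ there is an absorbed $A$ with $\Pr(X\in A)\ge1-\eta$.*

*(c) If $A$ and $A'$ are absorbed, then $|A-A'|=O(V)$.*

*Proof.* (a) Let $X_A$ be $X$ conditioned on $A$. Then $\delta(X_A,X)\ge H(X)-\log|A|$. Apply (7).

(b) Let $\varphi(y)$ be the Kullback–Leibler divergence of the law of $X+y$ from that of $X_1+X_2$. Then $\mathrm E\varphi(X)=\delta(X,X)$. By Markov's inequality and inner regularity, $\varphi\le2\delta(X,X)/\eta$ on a compact set $A$ of probability at least $1-\eta$. For $Y$ with values in $A$, we have $I(Y;X+Y)\le\mathrm E\varphi(Y)$, because the true output law minimizes the mean divergence.

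(c) We may assume $|A-A'|>0$. Let $Z$ be uniform on $A-A'$ and independent of $X$. Put $Y=\min(A\cap(Z+A'))$ and $Y'=Y-Z\in A'$. The map $(X,Z)\mapsto(X+Y,X+Y')$ is composed of two shears and a reflection, so it preserves entropy. Therefore

$$H(X)+\log|A-A'|\le H(X+Y)+H(X+Y')\le2H(X)+O(1).\qquad\square$$

Fix an absorbed $B$ with $\Pr(X\in B)\ge\frac12$. By Lemma 1, both $|B|$ and $|B-B|$ are of exact order $V$. Write $A\prec A'$ if $A$ is covered by a bounded number of translates of $A'$. Taking a maximal disjoint family of sets $a-A'$, $a\in A$, gives Ruzsa's covering rule:

$$|A-A'|=O(|A'|),\ |A'|>0\quad\Longrightarrow\quad A\prec A'-A'.\tag{8}$$

For $r\ge0$ let $G=\mathbb R\times\mathbb Z^r$ and $\pi(x,z)=x$. Let $m$ be the product of Lebesgue and counting measure on $\mathbb R\times\mathbb Q^r$. A *model of rank $r$* is a sequence of symmetric convex bodies $\mathcal B\subset\mathbb R^{1+r}$ such that

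$$m(\mathcal B\cap G)=O(V)\qquad\text{and}\qquad B\prec P:=\pi(\mathcal B\cap G).$$

We denote by $\|\cdot\|_{\mathcal B}$ the norm with unit ball $\mathcal B$, and also the associated operator norm. For example, $\mathcal B=\{|z|\le J,\ |x-z|\le\sigma\}$ describes $2J+1$ equally spaced modes of width $2\sigma$.

Two elementary facts will be used. First, by taking a maximal separated set, the intersection of $t\mathcal B$ with any coset of $G$ is covered by $(2t+1)^{1+r}$ translates of $\mathcal B\cap G$. Second, let $\mathcal C\subset\mathbb R^{1+s}$ be a symmetric convex body, let $\Gamma=\mathbb R\times\mathbb Z^s$, and suppose that $\kappa\mathcal C\cap\Gamma$ spans the space. Then

$$(t-s\kappa)_+^{1+s}\,\mathrm{vol}\,\mathcal C\le m(t\mathcal C\cap\Gamma)\le(t+s\kappa)^{1+s}\,\mathrm{vol}\,\mathcal C.\tag{9}$$

Indeed, the volume of a set is the average of its measures along the cosets of $\Gamma$, and every coset meets $s\kappa\mathcal C$.

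In any model $P-P\prec P$, and $|P|$ is of exact order $V$. By (8) and Lemma 1, $P\prec B-B$, and $A\prec P$ for every absorbed $A$. If $Y$ is uniform on $B$, then $\delta(Y,X)=\delta(X,Y)+H(X)-H(Y)=O(1)$. Hence (6) gives, uniformly in $\alpha\in\mathbb R^K\setminus\{0\}$,

$$H\Big(\sum\alpha_iX_i\Big)\le\log\Big|\sum\alpha_iB\Big|+O(1)\le\log\Big|\sum\alpha_iP\Big|+O(1).\tag{10}$$

**Lemma 2** *Along a subsequence there is a model of some rank $r\ge1$ such that*

*(a) $\min\{\|(0,z)\|_{\mathcal B}:z\in\mathbb Z^r,\ z\ne0\}\to\infty$;*

*(b) $\kappa\mathcal B\cap G$ spans $\mathbb R^{1+r}$ for some $\kappa\to0$.*

*Proof.* Let $A$ be the set of integers $j$ for which $[j\epsilon,(j+1)\epsilon]$ meets $B$. Since $B$ is compact, a small enough $\epsilon$, depending on $n$, gives $\epsilon\,\#A\ge|B|$ and $\epsilon\,\#(A-A)\le2|B-B|$. So $\#(A-A)=O(\#A)$. By Freiman's theorem [13], $A$ lies in a translate of a progression $\{\sum_{i\le r}z_ib_i:z_i\in\mathbb Z,\ |z_i|\le J_i\}$, with $J_i\geq1$, $r=O(1)$ and $\prod(2J_i+1)=O(\#A)$. On a subsequence where $r$ is constant,

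$$\mathcal B=\Big\{(x,z):|z_i|\le J_i,\ \Big|x-\epsilon\sum z_ib_i\Big|\le\epsilon\Big\}$$

is a model.

Among all models on all subsequences, choose one of least rank $r$. If $r=0$, then $P$ is an interval of length $O(V)$, and (10) contradicts (H1). Thus $r\ge1$.

Suppose (a) fails. On a subsequence, some primitive $z$ has $\|(0,z)\|_{\mathcal B}\le t$ with $t$ fixed. Change the basis of $\mathbb Z^r$ so that $z$ is the last basis vector, and let $\mathcal B'$ be the projection of $\mathcal B$ that deletes the last coordinate. This can only enlarge $P$. By rounding the deleted coordinate, each point of $\mathcal B'\cap(\mathbb R\times\mathbb Z^{r-1})$ lifts to $(1+t)\mathcal B\cap G$, which has measure $O(V)$. So $\mathcal B'$ is a model of rank $r-1$, a contradiction.

Suppose (b) fails. On a subsequence, $c\mathcal B\cap G$ does not span, for a fixed $c\in(0,1]$. Its span contains the $x$-axis, so after a change of basis of $\mathbb Z^r$ it lies in $\{z_r=0\}$. Boundedly many translates of $c\mathcal B\cap G$ cover $\mathcal B\cap G$. So $\mathcal B\cap\{z_r=0\}$ is a model of rank $r-1$, again a contradiction. $\square$

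We fix this subsequence and this model. By (9), $\mathrm{vol}\,\mathcal B$ is of exact order $V$. For integers $t\ge1$ put $G_t=t\mathcal B\cap\frac1{t!}G$. Then $G_t+G_{t'}\subset G_{t+t'}$. For fixed $t$ we have $m(G_t)=O(V)$ and $\pi G_t\prec P$. By Lemma 2(a), $\pi$ is injective on $G_t$, and hence preserves measure there.

## 4. THE NUMBER FIELD OF A SOURCE

A *multiplier* is a convergent real sequence $a$ with $aP\prec P$. Since $P=-P$ and $P+P\prec P$, multipliers form a ring. If a multiplier has nonzero limit, then $|P-aP|=O(|aP|)$, so $P\prec aP$ by (8) and $1/a$ is a multiplier too. The limits of multipliers therefore form a subfield $F$ of $\mathbb R$.

Every convergent $a$ with $\delta(X,aX)=O(1)$ is a multiplier. Indeed, (5) gives $\delta(X,aY)\le\delta(X,aX)+\delta(X,Y)$. So $aB$ is absorbed, and $aP\prec aB-aB\prec P$.

The main step is to realize multipliers as rational matrices.

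**Lemma 3** *A convergent sequence $a$ is a multiplier if and only if there are rational $r\times r$ matrices $Q_a$, with bounded denominators, such that $M_a:(x,z)\mapsto(ax,Q_az)$ has $\|M_a\|_{\mathcal B}=O(1)$. The matrices $Q_a$ are unique for large $n$.*

*Proof.* If $Q_a$ exists, then $aP\subset\pi G_t$ for a fixed $t$, so $a$ is a multiplier. If $Q$ is the difference of two choices and $(x,z)\in\mathcal B\cap G$, then $(0,Qz)$ has bounded norm and bounded denominators. It vanishes by Lemma 2(a), and $Q=0$ by Lemma 2(b).

Now let $a$ be a multiplier; below, $c>0$ denotes constants. Give $\mathbb R^{1+2r}$ the norm

$$\max\{\|(x,z)\|_{\mathcal B},\ \|(ax,z')\|_{\mathcal B}\}.$$

Let $\Gamma=\mathbb R\times\mathbb Z^{2r}$, let $\Gamma_t$ be its ball of radius $t$, and put $p(x,z,z')=(x,z)$. By Lemma 2(a), $p$ is injective on $\Gamma_t$ for each fixed $t$. Hence

$$m(\Gamma_t)\le(2t+1)^{1+r}\,m(\mathcal B\cap G).\tag{11}$$

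Since $aP\prec P$, there is a set $G'\subset\mathcal B\cap G$ of measure at least $cV$ such that $a\pi G'$ lies in one translate of $P$. For $g_0\in G'$ this gives $G'-g_0\subset p\Gamma_2$. So $m(\Gamma_2)\ge cV$.

Let $W$ be the real span of $\Gamma_2$. It is the product of the $x$-axis and a rational subspace, of dimension $s$ say. Identify $\Gamma\cap W$ with $\mathbb R\times\mathbb Z^s$, which fixes a volume on $W$, and let $\mathcal C$ be the unit ball of $W$. The upper bound in (9), with $t=\kappa=2$, gives $\mathrm{vol}\,\mathcal C\ge cV$. The lower bound then gives $m(\Gamma_t)\ge c(t-2s)^{1+s}V$ for $t>2s$. Comparison with (11) for a large fixed $t$ yields $s\le r$.

On the other hand, $pW=\mathbb R^{1+r}$. If not, Lemma 2(b) provides $g\in\kappa\mathcal B\cap G$ outside $pW$. The sets $G'-g_0+jg$, $0\le j\le1/\kappa$, are then disjoint subsets of $3\mathcal B\cap G$. This is impossible, since that set has measure $O(V)$ and $\kappa\to0$.

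Thus $W=\{(x,z,Qz)\}$ for a rational matrix $Q$. Put $M(x,z)=(ax,Qz)$, and let $J$ be the index of $\{z\in\mathbb Z^r:Qz\in\mathbb Z^r\}$ in $\mathbb Z^r$. With $\mathcal B''=\{y\in\mathcal B:My\in\mathcal B\}$, we have

$$\mathrm{vol}\,\mathcal B''/J=\mathrm{vol}\,\mathcal C\ge cV.$$

So $J$ is bounded, and with it the denominators of $Q$. Also $\mathrm{vol}\,\mathcal B''\ge c\,\mathrm{vol}\,\mathcal B$. If $\|y\|_{\mathcal B}=1$ and $\|My\|_{\mathcal B}=\mu>0$, the sets $\mathcal B''+3jy/\mu$, $0\le j\le\mu/3$, are disjoint and lie in $2\mathcal B$. Hence $\mu$ is bounded. $\square$

By uniqueness, $Q_1$ is the identity, $Q_{a+b}=Q_a+Q_b$ and $Q_{ab}=Q_aQ_b$. In particular these matrices commute, and $Q_a$ is invertible when $a$ has nonzero limit.

**Lemma 4** *(a) The limit $\beta$ of a multiplier $a$ is algebraic, and the characteristic polynomial of $Q_a$ is a power of the minimal polynomial of $\beta$. In particular $Q_a$ is nilpotent if $\beta=0$.*

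*(b) $F$ is a number field, whose degree $d$ divides $r$.*

*(c) Every element of $F$, viewed as a constant sequence, is a multiplier.*

*Proof.* (a) The eigenvalues and the denominators of $Q_a$ are bounded, so its characteristic polynomial takes finitely many values. Let $f\in\mathbb Q[t]$ be a monic irreducible factor occurring for infinitely many $n$; one exists because $r\ge1$. For these $n$ the matrix $Q_{f(a)}=f(Q_a)$ is singular. The limit $f(\beta)$ of the multiplier $f(a)$ must therefore be zero.

(b) By (a), the degree of each element of $F$ divides $r$. By the primitive element theorem, an element $\xi$ of largest degree generates $F$.

(c) Put $\rho=r/d$. Let $f$ be the minimal polynomial of $\xi$, and let $a\to\xi$ be a multiplier. Since $f$ has simple roots, Newton's iteration gives $p\in\mathbb Q[t]$ with $p(t)\equiv t \pmod f$ and $f(p(t))\equiv0\pmod{f^\rho}$. The multiplier $b=p(a)$ tends to $\xi$, and $f(Q_b)=0$ by the Cayley–Hamilton theorem.

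Let $\Pi(x,z)=(x,0)$. Then $f(M_b)=f(b)\Pi$, and this operator has bounded norm. As $\xi$ is a simple root, $|b-\xi|=O(|f(b)|)$. Hence the operator

$$M_b-(b-\xi)\Pi:(x,z)\mapsto(\xi x,Q_bz)$$

is bounded too. By Lemma 3, the constant $\xi$ is a multiplier, and so is every rational polynomial in $\xi$. $\square$

From now on $\rho=r/d$. Since $f(M_\xi)=0$, the space $\mathbb Q^r$ is an $F$-vector space of dimension $\rho$. Moreover $\beta\mapsto M_\beta$ extends to a homomorphism of real algebras on $F\otimes\mathbb R$, with norm bounded in $n$. An element $\gamma\in F\otimes\mathbb R$ is described by its components $\iota\gamma$. The characteristic polynomial of $M_\xi$ is $(t-\xi)f(t)^\rho$, so

$$\det M_\gamma=\iota_0\gamma\cdot\prod_\iota(\iota\gamma)^\rho,\tag{12}$$

where $\iota_0$ is the inclusion $F\subset\mathbb R$.

## 5. THE ENTROPY BOUNDS

The upper bound is a volume computation.

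**Lemma 5** *There is $C$ such that $\limsup\Delta_n(\mathbf w)\le\rho\,\mathrm{ht}_F(\mathbf w)+C$ for every $F$-rational unit vector $\mathbf w$.*

*Proof.* The class group of $F$ is finite. So $\mathbf w$ is proportional to some $\alpha\in\mathcal O^K$ whose ideal has norm at most a constant depending only on $F$. Let $\gamma\in F\otimes\mathbb R$ have components $\|\iota\alpha\|$. The components of $\gamma^{-1}\alpha_i$ have modulus at most 1. Hence $\sum_iM_{\alpha_i}\mathcal B\subset cM_\gamma\mathcal B$, with $c$ independent of $\alpha$ and $n$.

Let $q$ be a common denominator, for all large $n$, of the matrices $Q_\beta$ with $\beta$ in an integral basis of $\mathcal O$. Then

$$\sum\alpha_iP\subset\pi\big(cM_\gamma\mathcal B\cap q^{-1}G\big).$$

For fixed $\alpha$ the operator $M_\gamma^{-1}$ is bounded. So (9) and Lemma 2(b) bound the measure of the right-hand side by $(1+o(1))\,q^rc^{1+r}\det M_\gamma\,\mathrm{vol}\,\mathcal B$. Now use (10), (12) and

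$$\Delta_n(\mathbf w)=H\Big(\sum\alpha_iX_i\Big)-\log\|\alpha\|-\log V.\qquad\square$$

The lower bound rests on a discrete inequality, in the spirit of [5, 10]. Its proof smooths the variable in several completions of $F$ at once.

**Lemma 6** *Let $\alpha\in F^K$ with $\alpha_1=1$, and let $c,\epsilon>0$. There is a random variable $R$, taking finitely many values in $F$, with the following property. Let $(U,\tau)$ be a finitely valued pair, independent of $R$, with $U\in F$ and*

$$h(U+R\mid\tau)\le h(U\mid\tau)+c.$$

*Then independent copies $(U_i,\tau_i)$ satisfy, with $\boldsymbol\tau=(\tau_1,\ldots,\tau_K)$,*

$$h\Big(\sum\alpha_iU_i\,\Big|\,\boldsymbol\tau\Big)\ge h(U\mid\tau)+\mathrm{ht}_F(\alpha)-\epsilon.$$

*Proof.* For a place $v$ of $F$, let $|\beta|_v$ be the factor by which $\beta$ scales Haar measure on the completion $F_v$. Let $\Sigma$ consist of the archimedean places and the finitely many others at which $\max_i|\alpha_i|_v>1$. By weak approximation, $F$ is dense in $F_\Sigma=\prod_{v\in\Sigma}F_v$. On this group $H$ denotes entropy relative to Haar measure.

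Define $\gamma\in F_\Sigma$, and a noise $N$ with independent components, as follows.

- At an archimedean place, given by $\iota$, we take $\gamma_v=\|\iota\alpha\|$ and $N_v$ standard real or circular complex normal.
- At a finite place, $\gamma_v$ is an entry $\alpha_i$ with largest $|\alpha_i|_v$, and $N_v$ is uniform on the unit ball.

Then $|\gamma_v|_v\ge1$, and $\lambda:=\sum_v\log|\gamma_v|_v$ equals $\mathrm{ht}_F(\alpha)$. For independent copies $N_i$, the sum $\sum\alpha_iN_i$ has the law of $\gamma N$. Put $Z=\sum\alpha_iU_i$ and $\phi(j)=H(U+\gamma^jN\mid\tau)$.

We claim that

$$H(Z+\gamma^{j+1}N\mid\boldsymbol\tau)\ge\phi(j)+\lambda.\tag{13}$$

The left side is $H(\sum\alpha_iY_i\mid\boldsymbol\tau)$ with $Y_i=U_i+\gamma^jN_i$. Order $\Sigma$ and expand by the chain rule. The term of the place $v$ can only decrease if we condition on all earlier components of all the $Y_i$. The $Y_{i,v}$ are then conditionally independent, with equal mean conditional entropies. The term exceeds this common value by at least $\log|\gamma_v|_v$. This follows from (1) at an archimedean place, and from keeping only the summand with coefficient $\gamma_v$ at a finite place. Summing over $v$ proves (13).

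Write $Z=U_1+Z'$. Data processing and (13) give, for every $j$,

$$\begin{aligned}h(Z\mid\boldsymbol\tau)-h(U\mid\tau)&=I(Z';Z\mid\boldsymbol\tau)\ge I(Z';Z+\gamma^{j+1}N\mid\boldsymbol\tau)\\&\ge\lambda-[\phi(j+1)-\phi(j)].\end{aligned}\tag{14}$$

It remains to find a small increment of $\phi$.

Let $\Omega$ be the product of the closed unit balls of the $F_v$, and let $J\ge1$. Choose a maximal set $\mathcal R\subset F\cap\gamma^J\Omega$ whose translates of $\Omega$ are disjoint. It is finite; let $R$ be uniform on it. In this paragraph $O(1)$ is independent of $J$. By density, $\mathcal R+\Omega-\Omega$ covers $\gamma^J\Omega$, so $\log\#\mathcal R\ge J\lambda-O(1)$. If $N_0$ is uniform on $\Omega$, then

$$H(R+N)\ge H(R+N_0)-\delta(N,N_0)\ge J\lambda-O(1).$$

Let $N'$ be another copy of $N$. The variable $\gamma^{-J}(R+N)+N'$ has bounded second moments at the archimedean places and lies in the unit ball at the others. So $H(R+N+\gamma^JN')\le J\lambda+O(1)$. Thus $\delta(R+N,\gamma^JN')\le c_0$, with $c_0$ independent of $J$.

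By the hypothesis and data processing, $H(U+R+N\mid\tau)\le\phi(0)+c$. Therefore

$$\phi(J)\le H(U+R+N+\gamma^JN'\mid\tau)\le\phi(0)+c+c_0.$$

Take $J\ge(c+c_0)/\epsilon$. Some increment of $\phi$ is then at most $\epsilon$, and (14) concludes. $\square$

We now transfer this to the continuous source, with weights that may move with $n$.

**Lemma 7** *If $\mathbf w_n\to\mathbf w$ and $\Delta_n(\mathbf w_n)\to\ell<\infty$, then $\mathbf w$ is $F$-rational and $\ell\ge\rho\,\mathrm{ht}_F(\mathbf w)$.*

*Proof.* Assume $w_1\ne0$. Put $a_i=w_{n,i}/w_{n,1}\to\alpha_i$ and $Y=\sum_{i\ge2}a_iX_i$. Then

$$\delta(X,Y)=\Delta_n(\mathbf w_n)-\log|w_{n,1}|\to\ell+\log\|\alpha\|.\tag{15}$$

By (5), each $\delta(X,a_iX)$ is bounded. So the $a_i$ are multipliers and $\alpha\in F^K$. Fix $\eta,\epsilon>0$. In proving the inequality we may pass to further subsequences.

*Step 1: truncation.* The set where the density of $X$ exceeds $\mu/V$ has measure at most $V/\mu$. By Lemma 1(a), its probability is small when $\mu$ is large. With Lemma 1(b), we obtain a set $A\prec P$, of probability at least $1-\eta$, on which the density is $O(1/V)$. Primes will denote conditioning of the sources on $A$. Then $H(X')\ge\log V-O(1)$. Applying (7) to the event that all $X_i$ lie in $A$ gives

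$$\delta(X,Y)\ge(1-\eta)^K\delta(X',Y')-\omega(\eta),\tag{16}$$

where $\omega(\eta)\to0$ as $\eta\to0$, uniformly in $n$.

*Step 2: lifting.* Cover $A$ by a fixed number of sets $y_j+P$. Along a subsequence, for each pair $j,k$, the least $t$ with $y_j-y_k\in\pi G_t$ (infinite if there is none) either is bounded or tends to infinity. The first alternative is an equivalence relation. Keep one centre in each class. For a fixed $t$ we can then write

$$X'=y_\tau+\pi g,\qquad g=(x,z)\in G_t,$$

where $(\tau,g)$ is a function of $X'$ and $\tau$ takes boundedly many values. Entropies of lifted variables are taken relative to $m$. Since $\pi$ preserves measure on $G_t$, we have $H(g\mid\tau)\ge H(X')-h(\tau)$. So there is a constant $c$ with

$$\log m(G_{t+1})-H(g\mid\tau)\le c.\tag{17}$$

Let $(\tau_i,g_i)$ correspond to $X_i'$, and put $\tilde g=\sum M_{a_i}g_i$. It lies in $G_{t'}$ for a fixed $t'$, and

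$$X_1'+Y'=\sum a_iy_{\tau_i}+\pi\tilde g.$$

The sets $y_j+\pi G_{t'}$ are disjoint for the retained centres, and $\pi$ is injective on $G_{t'}$. So, given $\tau_2,\ldots,\tau_K$, observing $X_1'+Y'$ is the same as observing $(\tau_1,\tilde g)$. As $\tau_i$ is a function of $X_i'$, it follows that

$$\begin{aligned}\delta(X',Y')&\ge I(X_2',\ldots,X_K';X_1'+Y'\mid\tau_2,\ldots,\tau_K)\\&=H(\tilde g\mid\boldsymbol\tau)-H(g\mid\tau).\end{aligned}\tag{18}$$

*Step 3: a triangular basis.* Let $R$ be given by Lemma 6 for $\alpha$, $c$ and $\epsilon$. Call a sequence in $\mathbb R\times\mathbb Q^r$ *short* if its $\mathcal B$-norm tends to 0 and its $z$-part has bounded denominators. Each $M_a$ preserves short sequences, and short sequences span the space by Lemma 2(b).

The maps $D_i=Q_{a_i-\alpha_i}$ are $F$-linear, commuting and nilpotent, by Lemma 4. So any product of $Kr$ of them vanishes. We construct short vectors $\hat e_1,\ldots,\hat e_\rho$ whose $z$-parts $e_l$ form an $F$-basis of $\mathbb Q^r$ and satisfy

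$$D_ie_l\in Fe_1+\cdots+Fe_{l-1}\quad\text{for all }i.$$

To obtain $\hat e_l$, start with a short vector whose $z$-part is outside this span. Apply maps $M_{a_i-\alpha_i}$ for as long as one of them keeps it outside. The process stops within $Kr$ steps. Finally, multiply the $\hat e_l$ by a fixed positive integer so that $M_\beta\hat e_l\in G_1$ for every value $\beta$ of $R$.

Write $z=\sum_lz^{(l)}e_l$ with $z^{(l)}\in F$, and let $\tau^{(l)}=(\tau,z^{(l+1)},\ldots,z^{(\rho)})$. Adding $M_R\hat e_l$ to $g$ adds $R$ to $z^{(l)}$, leaves $\tau^{(l)}$ unchanged, and gives a point of $G_{t+1}$. By data processing and (17),

$$\begin{aligned}h(z^{(l)}+R\mid\tau^{(l)})-h(z^{(l)}\mid\tau^{(l)})&=I(R;z^{(l)}+R,\tau^{(l)})\\&\le H(g+M_R\hat e_l\mid\tau)-H(g\mid\tau)\le c.\end{aligned}$$

So Lemma 6 applies to each pair $(z^{(l)},\tau^{(l)})$.

*Step 4: the chain rule.* The $l$-th coordinate of the $z$-part of $\tilde g$ is $\sum_i\alpha_iz_i^{(l)}$ plus a function of $\boldsymbol\tau^{(l)}=(\tau_1^{(l)},\ldots,\tau_K^{(l)})$. Expand $H(\tilde g\mid\boldsymbol\tau)$ in the order $l=\rho,\ldots,1$, with the real coordinate last, and condition further:

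$$H(\tilde g\mid\boldsymbol\tau)\ge\sum_{l=1}^\rho h\Big(\sum_i\alpha_iz_i^{(l)}\,\Big|\,\boldsymbol\tau^{(l)}\Big)+H\Big(\sum_ia_ix_i\,\Big|\,\boldsymbol\tau,z_1,\ldots,z_K\Big).$$

Apply Lemma 6 to the discrete terms and (1) to the last one. The right side is then at least

$$H(g\mid\tau)+\rho\,[\mathrm{ht}_F(\alpha)-\epsilon]+\tfrac12\log\sum a_i^2.$$

Combine this with (15), (16) and (18). Letting $n\to\infty$ and then $\epsilon,\eta\to0$ gives $\ell\ge\rho\,\mathrm{ht}_F(\alpha)$. $\square$

## 6. THE SPURIOUS MINIMA

*Proof of Theorem 2, direct part.* Pass to a subsequence on which $L$ exists, and then to that of Lemma 2. Apply Lemma 7 to a sequence with $\Delta_n(\mathbf w_n)\to L(\mathbf w)$. Together with Lemma 5, this shows that $L$ is finite exactly at the $F$-rational directions and satisfies (3). This gives (ii), and Schanuel's theorem gives (iii).

It remains to show that $L(\mathbf w)<\infty$ makes $\mathbf w$ a deep well. Each $\Delta_n$ is lower semicontinuous. Indeed, where $w_1\ne0$,

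$$H(\mathbf w^{\mathrm T}\mathbf S)=\log|w_1|+H(S_1)+I(Y;S_1+Y),\qquad Y=\sum_{i\ge2}\frac{w_i}{w_1}S_i,$$

and mutual information is lower semicontinuous under weak convergence.

The set $\{L\le L(\mathbf w)\}$ is finite and the set $\{L<\infty\}$ is countable. So there are arbitrarily small closed caps around $\mathbf w$ that contain no other point of the first set, and whose boundary misses the second. By compactness, the minimum of $\Delta_n$ on such a boundary tends to infinity.

Let $\mathbf w_n$ minimize $\Delta_n$ on the cap. Then $\limsup\Delta_n(\mathbf w_n)\le L(\mathbf w)$, so the only possible cluster point is $\mathbf w$. The $\mathbf w_n$ are therefore eventually interior, hence local minima, and their levels tend to $L(\mathbf w)$. $\square$

*Proof of Theorem 2, converse part.* View $\mathcal O$ as a lattice in $F\otimes\mathbb R$, with a fundamental parallelepiped $\Omega$. Let $N$ be the archimedean part of the noise in Lemma 6, and let $N^{(n)}$ be $N$ conditioned on $\|N\|\le n$. Define $Y\in\mathcal O$ by $nN^{(n)}\in Y+\Omega$. Then

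$$h(Y)\ge d\log n+H(N)-\log\mathrm{vol}\,\Omega-o(1).$$

For nonzero $\alpha\in F^K$, the sum $\sum\alpha_iY_i$ lies in the lattice $\mathfrak a=\sum\alpha_i\mathcal O$, of covolume $\mathcal N(\mathfrak a)\,\mathrm{vol}\,\Omega$. Add to it an independent uniform point of a fundamental parallelepiped of $\mathfrak a$. After division by $n$, the covariance tends to that of $\gamma N$, where $\gamma$ has components $\|\iota\alpha\|$. Since the normal law maximizes entropy for a given covariance,

$$\limsup_n\Big[h\Big(\sum\alpha_iY_i\Big)-h(Y)\Big]\le\mathrm{ht}_F(\alpha).\tag{19}$$

Now regard $Y$ as a real number and put $U=\sum_{l=1}^\rho e^lY^{(l)}$, where the $Y^{(l)}$ are independent copies and $e$ is Euler's number. As $e$ is transcendental, $h(\sum\alpha_iU_i)=\rho\,h(\sum\alpha_iY_i)$ for all real algebraic $\alpha_i$.

Let each source be a copy of $U$ plus normal noise of variance $\sigma_n^2$. For fixed $n$ and $\mathbf w$, the level tends to $h(\sum w_iU_i)-h(U)$ as $\sigma_n\to0$, by the entropy approximation of [1, 3]. Enumerate the directions with algebraic ratios, and choose $\sigma_n$ so that the error is below $1/n$ at the first $n$ of them.

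If $\beta\notin F$ is real algebraic, then $Y_1+\beta Y_2$ determines $(Y_1,Y_2)$. So the level in the direction $[1\ \ \beta\ \ 0\ \cdots\ 0]^{\mathrm T}$ tends to infinity, which gives (H1). Inequality (19) gives (H2).

The direct part, applied to any subsequence, thus produces a pair $(F',\rho')$ on a further subsequence. By (19), $F\subset F'$. The upper bound in (3), with the directions just considered, gives $F'\subset F$. When $\rho=1$, the lower bound in (3) now shows that the bracket in (19) converges to $\mathrm{ht}_F(\alpha)$.

Hence, for any $\rho$, we have $\Delta_n(\mathbf w)\to\rho\,\mathrm{ht}_F(\mathbf w)$ at every $F$-rational direction. Heights are unbounded, so (3) forces $\rho'=\rho$, and then $L=\rho\,\mathrm{ht}_F$. $\square$

*Proof of Theorem 1.* Put $Y_i=u_{n,i}S_i$. For $i\ne j$,

$$\delta(Y_i,Y_j)\le H(\mathbf u_n^{\mathrm T}\mathbf S)-H(Y_i)\le\Delta_n(\mathbf u_n)-\log|u_{n,i}|=O(1).$$

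By (5), $\delta(Y_1,Y_1)$ is bounded as well. Also $H(Y_i)-H(Y_j)=\delta(Y_j,Y_i)-\delta(Y_i,Y_j)$ is bounded.

Let $\tilde\Delta_n$ be the level function of $K$ independent copies of $Y_1$, and let $\Phi_n(\mathbf w)$ be $\mathbf w/\mathbf u_n$ normalized to unit length. Applying (6) in both directions gives

$$\Delta_n(\mathbf w)=\tilde\Delta_n(\Phi_n(\mathbf w))+O(1),$$

uniformly in $\mathbf w$. So $\tilde\Delta_n$ satisfies the hypotheses of Theorem 2. The maps $\Phi_n$ converge uniformly, together with their inverses, to the analogous map $\Phi$ for $\mathbf u$. On a common subsequence, the limit landscapes therefore satisfy $L=\tilde L\circ\Phi+O(1)$.

This proves (ii), (iii) and the first assertion of (i). The argument given above for deep wells did not use identical distributions, and it proves the second. $\square$

*Proof of Corollary 1.* If no $D$ works, take a counterexample $(\Delta_n,\mathbf w_n)$ for each $D=n$. Along a subsequence, $\mathbf w_n\to\mathbf w$ and $\Delta_n(\mathbf w_n)\to\ell\le T$. If $\mathbf w$ is not mixing, then $\mathrm{ht}(\mathbf w)=0\le\ell$. Otherwise Theorem 2 gives

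$$\mathrm{ht}(\mathbf w)\le\rho\,\mathrm{ht}_F(\mathbf w)\le L(\mathbf w)\le\ell.$$

In both cases $\mathbf w'=\mathbf w$ works for large $n$, a contradiction. $\square$

## 7. CONCLUSION

Deep spurious entropy minima of bounded level have been shown to be rigid. As soon as one of them mixes all the sources, a real number field and an integer determine, relative to that minimum, the limiting positions of all the others. They also determine the levels up to a constant, and the growth rate of the number of wells. For identically distributed sources, any mixing well suffices, the lowest possible level at each direction is known exactly, and no deep spurious well lies below $\frac12\log2$.

The results are asymptotic in the depth, for a fixed number of sources. Because the proof uses compactness, it gives no numerical value for the threshold $D$ of Corollary 1. The count in Theorem 1 is a count of wells, and a single well may contain several local minima.

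## 8. REFERENCES

[1] Pham, D.-T., Vrins, F. and Verleysen, M. "Spurious entropy minima for multimodal source separation." *ISSPA 2005*, pp. 37–40.

[2] Pham, D.-T. and Vrins, F. "Local minima of information-theoretic criteria in blind source separation." *IEEE Sig. Proc. Lett.*, **12**, 788–791, 2005.

[3] Vrins, F., Pham, D.-T. and Verleysen, M. "Mixing and non-mixing local minima of the entropy contrast for blind source separation." *IEEE Trans. Inform. Theory*, **53**, 1030–1042, 2007.

[4] Cruces, S., Cichocki, A. and Amari, S. "The minimum entropy and cumulants based contrast functions for blind source extraction." *LNCS 2085*, 786–793, 2001.

[5] Tao, T. "Sumset and inverse sumset theory for Shannon entropy." *Combin. Probab. Comput.*, **19**, 603–639, 2010.

[6] Wang, H. "Sharp high-entropy bounds for sums of independent discrete random variables." arXiv:2609.21459, 2026.

[7] Konyagin, S. and Łaba, I. "Distance sets of well-distributed planar sets for polygonal norms." *Israel J. Math.*, **152**, 157–179, 2006.

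[8] Bukh, B. "Sums of dilates." *Combin. Probab. Comput.*, **17**, 627–639, 2008.

[9] Krachun, D. and Petrov, F. "Tight lower bound on $|A+\lambda A|$ for algebraic integer $\lambda$." Preprint, 2023.

[10] Conlon, D. and Lim, J. "Sums of algebraic dilates." arXiv:2508.18586, 2025.

[11] Green, B., Manners, F. and Tao, T. "Sumsets and entropy revisited." arXiv:2306.13403, 2023.

[12] Kontoyiannis, I. and Madiman, M. "Sumset and inverse sumset inequalities for differential entropy and mutual information." *IEEE Trans. Inform. Theory*, **60**, 4503–4514, 2014.

[13] Tao, T. and Vu, V. *Additive Combinatorics*. Cambridge University Press, 2006.

[14] Meyer, Y. *Algebraic Numbers and Harmonic Analysis*. North-Holland, 1972.

[15] Dembo, A., Cover, T. M. and Thomas, J. A. "Information theoretic inequalities." *IEEE Trans. Inform. Theory*, **37**, 1501–1518, 1991.

[16] Dal Maso, G. *An Introduction to Γ-Convergence*. Birkhäuser, 1993.

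[17] Bombieri, E. and Gubler, W. *Heights in Diophantine Geometry*. Cambridge University Press, 2006.

[18] Schanuel, S. "Heights in number fields." *Bull. Soc. Math. France*, **107**, 433–449, 1979.
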